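\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{tikz}
\let\emptyset=\varnothing

\newcommand{\Play}{\mathit{Play}}
\newcommand{\Hist}{\mathit{Hist}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\nego}{\mathrm{nego}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\MK}{\mathcal{MK}}
\newcommand{\CK}{\mathcal{CK}}
\newcommand{\RAT}{\mathit{RAT}}
\newcommand{\SRAT}{\mathit{SRAT}}
\newcommand{\FK}{\mathit{FK}}
\newcommand{\VPFK}{\mathit{VPFK}}
\newcommand{\VPCKSR}{\mathit{VPCKSR}}
\newcommand{\bs}{\bm{s}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{e}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bsigma}{\bm{\sigma}}

\title{Common Knowledge of Rationality and Subgame Perfection for Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
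\titlerunning{Common Knowledge of Rationality and Subgame Perfection}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rational verification asks whether a specification holds on all plays that rational agents can produce.
Nakanishi, Takata and Seki proposed to model the agents of a graph game by common knowledge of rationality, where an agent is rational if her strategy is not weakly dominated given what she knows.
Their condition is imposed once, before the game starts.
We ask which plays remain when the agents are known to stay rational after deviations.
Our games are turn-based with win/lose objectives, and strategies are pure with unrestricted memory.
We prove that the plays compatible with common knowledge of rationality at every history are exactly the outcomes of subgame-perfect equilibria (SPE), provided that the objectives are Borel or the epistemic models are countable.
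If both assumptions are dropped, this fails.
The result is a counterpart of Aumann's backward induction theorem for games with infinite plays and ties.
For Borel objectives, we also show that \emph{forward} knowledge of rationality of order $k$ allows exactly the plays that survive $k+1$ rounds of the negotiation function of Brice, Raskin and van den Bogaard.
For Muller objectives on $n$ vertices, order $n-1$ already forces an SPE outcome, order $n-4$ may not, and verification is PSPACE-complete at every order of forward knowledge.
\end{abstract}

\section{Introduction}
In a graph game, several players move a token along the edges of a finite graph forever, and each of them tries to make the resulting play satisfy her own objective.
Such games describe reactive systems whose components have different goals.
\emph{Rational verification} checks a specification against those plays that the components can produce when they act rationally.
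Its answer depends on what rationality means.

The two usual choices are Nash equilibrium (NE) and subgame-perfect equilibrium (SPE).
An NE may rest on a threat that nobody would want to carry out.
An SPE excludes such threats by requiring an equilibrium after every history.
Both notions let each player respond to the exact strategies of the others, and an SPE does so even in situations that never occur.
It is hard to see how independently built components would come by this information.

Nakanishi, Takata and Seki~\cite{NTS24} therefore equipped graph games with epistemic models.
A player considers several strategy profiles possible, and she is rational if no strategy weakly dominates hers against them.
They studied verification under common knowledge of rationality (CKR), mainly for positional strategies.
In their definition, strategies are compared only from the initial vertex.
A player is thus free to fear that the others will act against their own interests once she deviates.

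This paper asks: \emph{which plays are possible if the players do not know each other's strategies, but know that everybody stays rational after deviations?}
We also ask how the answer depends on the depth of this knowledge.

For finite game trees without ties, Aumann~\cite{Au95} showed that common knowledge of rationality at every node leads to the backward induction outcome.
His argument starts from the leaves and shows that the unique optimal move at each node is commonly known.
Neither step is available in a graph game.
There are no leaves, and a player may have to deviate infinitely often in order to gain.
Ties are everywhere, so the strategies need not become known.
Indeed, there are models in which rationality at every history is common knowledge and yet no world carries an NE (Example~\ref{ex:model}).

We show that this ignorance nevertheless creates no new play.
Throughout, games are turn-based, objectives are win/lose, and strategies are pure with unrestricted memory.
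\begin{enumerate}
\item If rationality at every history is common knowledge, then the actual play is the outcome of an SPE, and every SPE outcome arises in this way.
This holds for Borel objectives in arbitrary models.
In countable models, which include the finite models of~\cite{NTS24}, it holds for \emph{all} objectives, determined or not (Theorem~\ref{th:ck}).
\item For Borel objectives, we characterize each finite order of \emph{forward knowledge}: a player knows that, whatever she does, everybody will be rational afterwards, and so on.
Order $k$ allows exactly the outcomes of profiles that remain equilibria through $k$ phases of unilateral deviation.
These are also the plays consistent with the $(k+1)$-st iterate of the negotiation function (Theorem~\ref{th:order}).
\item For Muller objectives on $n$ vertices, knowledge of order $n-1$, forward or mutual, allows the same plays as common knowledge.
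Order $n-4$ may allow more (Theorem~\ref{th:depth}).
\end{enumerate}
From these characterizations we derive that, for Muller objectives, verification under forward or common knowledge is PSPACE-complete (Theorem~\ref{th:pspace}).

The main step is Lemma~\ref{lem:punish}.
A rational player who loses has no single strategy that wins in all the worlds she considers possible, although she may be able to win in each of them separately.
The lemma turns this uncertainty into one profile against which she cannot win at all, and which is as credible as those worlds are.

\subsection*{Related work}
The closest work is~\cite{NTS24}, whose models and notion of rationality we use.
It does not consider rationality after a history, and it leaves CKR with unrestricted strategies untreated.
For games in strategic form, common knowledge of this kind of rationality is described by an iterated deletion of profiles~\cite{Bo15,HS20}.

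Aumann's theorem~\cite{Au95} extends to finite trees without relevant ties~\cite{AS22}.
It uses a weaker notion of rationality than ours, so neither theorem contains the other.
As in his model, knowledge is not revised when an unexpected history occurs; see~\cite{Ha01} for the role of this assumption.
The idea and the name of forward knowledge come from Balkenborg and Winter~\cite{BW97}, who used it to weaken Aumann's hypothesis for finite trees.

SPE outcomes of infinite games were characterized by Flesch and Predtetchinski~\cite{FP17}, and through the negotiation function by Brice, Raskin and van den Bogaard~\cite{BRB21,BRB22}.
For prefix-independent win/lose games, the first iterate of this function describes the NE outcomes and its least fixed point describes the SPE outcomes~\cite{BRB22}.
Constrained existence of an SPE is NP-complete for parity objectives~\cite{BRB22} and EXPTIME-complete for $\omega$-recognizable preferences~\cite{BGMR26}.
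These works have no epistemic model, and the deviating player is told the whole proposed play.
We know of no earlier epistemic characterization of SPE outcomes in graph games, or of the iterates between the first one and the fixed point.

Iterated admissibility~\cite{Be07,BRS14} also applies weak dominance to graph games.
There a strategy is tested against all surviving strategies of the opponents, whereas here it is tested against those that its owner considers possible.

\subsection*{Outline}
Sections~\ref{sec:game} and~\ref{sec:model} contain the definitions.
Section~\ref{sec:ck} treats common knowledge, Section~\ref{sec:order} finite orders, and Section~\ref{sec:vp} the verification problems.
Table~\ref{tab:results} collects the characterizations.
Section~\ref{sec:conclusion} lists open questions.

\begin{table}[t]
\caption{Plays allowed by each epistemic condition (Borel objectives)}
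\label{tab:results}
\centering
\begin{tabular}{|l|l|}
\hline
Condition & Outcomes of \\
\hline
CKR at the initial vertex, as in~\cite{NTS24} & NE \\
Forward knowledge of rationality of order $k$ & $k$-perfect profiles \\
The same with $k\ge |V|-1$ and Muller objectives & SPE \\
Common knowledge of rationality at every history & SPE \\
\hline
\end{tabular}
\end{table}

\section{Graph Game}\label{sec:game}
This section fixes the notation for games and equilibria, and recalls the negotiation function.

\paragraph{Game arena}
An \emph{arena} $G=(P,V,(V_p)_{p\in P},v_0,\Delta)$ consists of a finite set $P$ of players, a finite directed graph $(V,\Delta)$ without dead ends, a partition $(V_p)_{p\in P}$ of $V$, and an initial vertex $v_0$.
Player $p$ \emph{owns} the vertices in $V_p$.
We assume that every vertex is reachable from $v_0$.

\paragraph{Play and history}
\emph{Plays} are infinite paths from $v_0$, and \emph{histories} are non-empty finite paths from $v_0$.
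They form the sets $\Play$ and $\Hist$.
The histories ending in $V_p$ form $\Hist_p$.
We write $g\sqsubseteq h$ if $g$ is a prefix of the history or play $h$, and then say that $h$ \emph{extends} $g$.
The set of vertices that occur infinitely often in a path $\pi$ is $\Inf(\pi)$.

\paragraph{Objective}
Each player $p$ has an \emph{objective} $O_p\subseteq\Play$.
She \emph{wins} the plays in $O_p$ and \emph{loses} the others.
We put $\bm{\alpha}=(O_p)_{p\in P}$.
Borel objectives are defined by the product topology on $\Play$.
As in~\cite{NTS24}, a \emph{Muller objective} is given by a Boolean formula $\varphi$ over $V$, and contains the plays $\rho$ such that $\Inf(\rho)$, read as a truth assignment, satisfies $\varphi$.
It is a \emph{B\"uchi objective} if $\varphi$ is a disjunction of vertices.
Muller objectives are Borel.

\paragraph{Strategy profile}
A \emph{strategy} of $p$ maps each $h\in\Hist_p$ to a successor of the last vertex of $h$.
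For a \emph{profile} $\bs=(s_p)_{p\in P}$ and $h\in\Hist_p$, we write $\bs(h)$ for $s_p(h)$.
Replacing $s_p$ by $t$ gives the profile $\bs[p\mapsto t]$.
The play that extends $h$ and follows $\bs$ from $h$ on is $\out_h(\bs)$.
The \emph{outcome} of $\bs$ is $\out(\bs)=\out_{v_0}(\bs)$.
Let
\begin{align*}
\Dev_p(\bs,h)&=\{\out_h(\bs[p\mapsto t])\mid t\text{ is a strategy of }p\},\\
\Reach_p(\bs,h)&=\{g\in\Hist\mid h\sqsubseteq g\sqsubseteq\rho\text{ for some }\rho\in\Dev_p(\bs,h)\}.
\end{align*}
These are the plays and the histories that $p$ can bring about from $h$ while the others follow $\bs$.

\paragraph{Equilibrium}
A profile $\bs$ is an \emph{NE from $h$} if $\Dev_p(\bs,h)\cap O_p=\emptyset$ for every player $p$ who loses $\out_h(\bs)$.
It is an \emph{NE} if it is an NE from $v_0$, and an \emph{SPE} if it is an NE from every history.

A prefix $gv$ of a history $h$ is a \emph{deviation} by $p$ from $\bs$ if $g\in\Hist_p$ and $v\ne\bs(g)$.
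List the players who make the deviations in $h$, in order.
Let $d_{\bs}(h)$ be the number of maximal blocks of equal entries in this list.
For instance, the list $p,p,q,p$ has three blocks and the empty list has none.

\begin{definition}
A profile $\bs$ is \emph{$k$-perfect} if it is an NE from every history $h$ with $d_{\bs}(h)\le k$.
\end{definition}
An NE is also an NE from each prefix of its outcome.
Hence the $0$-perfect profiles are exactly the NE.

We use two published results.
\begin{itemize}
\item \emph{Borel determinacy}~\cite{Ma75}: for a Borel set $Z\subseteq\Play$, a player $p$ and a history $g$, either $\Dev_p(\btau,g)\subseteq Z$ for some profile $\btau$, or $p$ has a strategy $t$ with $\out_g(\bs[p\mapsto t])\notin Z$ for all profiles $\bs$.
\item If all objectives are Borel, then an SPE exists~\cite{Um06,GU08}.
\end{itemize}

\begin{example}\label{ex:game}
In Figure~\ref{fig:game}, player $0$ owns the initial vertex $a$, player $1$ owns $b$, and player $2$ owns the rest.
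Player $p\in\{0,1\}$ wins if the play reaches $z_p$ or $z_{01}$.
Player $2$ wins every play.
The play $abc\,z_{\emptyset}^{\omega}$ is an SPE outcome: let player $2$ move to $z_1$ after $ax$ and to $z_0$ after $abx$.
It is not the outcome of an NE in positional strategies, whose moves depend on the current vertex only.
Indeed, a fixed move at $x$ rewards a deviation by player $0$ or by player $1$.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[vx/.style={circle,draw,minimum size=0.8cm,inner sep=0pt},>=stealth]
\node[vx] (a) at (0,0) {$a$};
\node[vx] (b) at (2,0) {$b$};
\node[vx] (c) at (4,0) {$c$};
\node[vx] (x) at (1,-1.3) {$x$};
\node[vx] (z0) at (-0.7,-1.3) {$z_0$};
\node[vx] (z1) at (2.7,-1.3) {$z_1$};
\node[vx] (zz) at (5.8,0) {$z_{01}$};
\node[vx] (ze) at (5.8,-1.3) {$z_{\emptyset}$};
\draw[->] (-1,0) -- (a);
\foreach \i/\j in {a/b,b/c,a/x,b/x,x/z0,x/z1,c/zz,c/ze} \draw[->] (\i) -- (\j);
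\path[->] (z0) edge[loop left] (z0) (z1) edge[loop right] (z1)
          (zz) edge[loop right] (zz) (ze) edge[loop right] (ze);
\end{tikzpicture}
\caption{The arena of Examples~\ref{ex:game} and~\ref{ex:model}}
\label{fig:game}
\end{figure}

\paragraph{Negotiation}
We state the notions of~\cite{BRB21,BRB22} for histories instead of vertices, so that they apply to all objectives.
A set $B\subseteq\Hist$ marks the histories at which the player to move insists on winning.
A play $\rho$ extending $h$ is \emph{$B$-consistent from $h$} if, for each $p$, we have $\rho\in O_p$ whenever $h\sqsubseteq g\sqsubseteq\rho$ for some $g\in B\cap\Hist_p$.
It is then also $B$-consistent from all its longer prefixes.

\begin{definition}
A profile $\btau$ is a \emph{punishment} of $p$ from $g$ if $\Dev_p(\btau,g)\cap O_p=\emptyset$.
It is a \emph{$B$-punishment} if, in addition, $\out_h(\btau)$ is $B$-consistent from $h$ for every $h\in\Reach_p(\btau,g)$.
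We put
\[
\nego(B)=\bigcup_{p\in P}\{g\in\Hist_p\mid\text{there is no $B$-punishment of $p$ from $g$}\},
\]
and define $B_0=\emptyset$ and $B_{k+1}=\nego(B_k)$.
\end{definition}
The function $\nego$ is monotone, so $B_0\subseteq B_1\subseteq\cdots$.

\section{Epistemic Model}\label{sec:model}
We recall the models of~\cite{NTS24} and then evaluate their notion of rationality after a history.

\paragraph{Epistemic model}
An \emph{epistemic model} is a tuple $M=(W,(R_p)_{p\in P},(\sigma_p)_{p\in P})$.
Here $W$ is a set of worlds and $R_p$ is an equivalence relation on $W$.
The class $R_p(w)$ contains the worlds that $p$ considers possible in $w$.
The map $\sigma_p$ assigns a strategy of $p$ to each world and is constant on each class of $R_p$.
We write $\bsigma(w)=(\sigma_p(w))_{p\in P}$.
Unlike~\cite{NTS24}, we allow $W$ to be infinite.
We call $M$ \emph{countable} if $W$ is finite or countably infinite.

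\paragraph{Knowledge operator}
For an event $E\subseteq W$, knowledge, mutual knowledge and common knowledge are given by
\begin{gather*}
\K_p(E)=\{w\mid R_p(w)\subseteq E\},\qquad
\MK(E)=\bigcap_{p\in P}\K_p(E),\\
\CK(E)=\bigcap_{k\ge1}\MK^k(E).
\end{gather*}
We put $\MK^0(E)=E$.
All these events are subsets of $E$.
If $w\in\CK(E)$, then $R_p(w)\subseteq\CK(E)$ for every $p$.

\paragraph{Rationality}
\begin{definition}\label{def:rat}
Player $p$ is \emph{rational at $h$ in $w$} unless she has a strategy $t$ such that
\begin{align}
&\forall u\in R_p(w).\ \ \out_h(\bsigma(u))\in O_p\implies\out_h(\bsigma(u)[p\mapsto t])\in O_p,\label{eq:weak}\\
&\exists u\in R_p(w).\ \ \out_h(\bsigma(u))\notin O_p\ \wedge\ \out_h(\bsigma(u)[p\mapsto t])\in O_p.\label{eq:strict}
\end{align}
The event that all players are rational at $h$ is $\RAT(h)$.
The event $\SRAT=\bigcap_{h\in\Hist}\RAT(h)$ is called \emph{substantive rationality}.
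\end{definition}
The condition studied in~\cite{NTS24} is $\CK(\RAT(v_0))$.
In a model with one world, which carries the profile $\bs$, the event $\RAT(h)$ holds if and only if $\bs$ is an NE from $h$.

We say that a play is \emph{compatible} with a condition such as $\CK(\SRAT)$ if it equals $\out(\bsigma(w))$ for some model and some world $w$ satisfying the condition.

\begin{example}[continued]\label{ex:model}
Take one world for each of the four positional strategies of player $2$, who knows the world.
Players $0$ and $1$ consider all four worlds possible, and move to $b$ and $c$ respectively.
Moving to $x$ violates~(\ref{eq:weak}) for player $0$, because of the world in which player $2$ chooses $z_{01}$ and $z_1$.
The case of player $1$ is symmetric.
Hence $\CK(\SRAT)=W$, and $abc\,z_{\emptyset}^\omega$ is compatible with $\CK(\SRAT)$.
Neither of the two profiles with this outcome is an NE.

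For a model without any NE, add two players who own new vertices $a'$ and $b'$ placed before $a$, with a second exit $x'$ built like $x$.
They win at their own sink behind $x'$ and at $z_\emptyset$.
With the eight positional strategies of player $2$ as worlds, $\SRAT$ again holds everywhere.
In each world one of the players would now gain by taking an exit.
\end{example}

\paragraph{Forward knowledge}
A player who weighs a deviation needs to know only that the others stay rational at the histories she can bring about.
Iterating this requirement gives the following events.

\begin{definition}
\emph{Forward knowledge of rationality of order $k$} at $h$ is the event $\FK^k(h)$ defined by $\FK^0(h)=\RAT(h)$ and
\[
\FK^{k+1}(h)=\bigcap_{p\in P}\K_p\bigl(\{u\mid u\in\FK^k(g)\text{ for all }g\in\Reach_p(\bsigma(u),h)\}\bigr).
\]
\end{definition}
Since $h\in\Reach_p(\bsigma(u),h)$, we have $\FK^{k+1}(h)\subseteq\FK^k(h)$.
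An induction on $k$, for all $h$ at once, gives the middle inclusion in
\begin{equation}\label{eq:chain}
\CK(\SRAT)\subseteq\MK^k(\SRAT)\subseteq\FK^k(h)\subseteq\RAT(h).
\end{equation}

\section{Common Knowledge of Substantive Rationality}\label{sec:ck}
We first extract punishments from an epistemic model and then assemble them into an SPE.
A strategy $t$ of $p$ \emph{beats} a set $Y$ of profiles from $g$ if $\out_g(\by[p\mapsto t])\in O_p$ for all $\by\in Y$.
The first lemma is the familiar passage from weak dominance to dominance at a history that is reached.

\begin{lemma}\label{lem:nobeat}
Let $p$ be rational at $h$ in $w$.
Assume that $p$ loses $\out_h(\bsigma(w))$ and that $h\sqsubseteq g\sqsubseteq\out_h(\bsigma(w))$.
Then no strategy of $p$ beats
\[
Y=\{\bsigma(u)\mid u\in R_p(w),\ g\sqsubseteq\out_h(\bsigma(u))\}
\]
from $g$.
\end{lemma}
\begin{proof}
Suppose that $t$ does.
Let $t'$ agree with $t$ on the histories extending $g$, and with $\sigma_p(w)$ elsewhere.
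Let $u\in R_p(w)$, so that $\sigma_p(u)=\sigma_p(w)$.
If $\out_h(\bsigma(u))$ extends $g$, then $\out_h(\bsigma(u)[p\mapsto t'])=\out_g(\bsigma(u)[p\mapsto t])\in O_p$.
Otherwise $t'$ leaves the play from $h$ unchanged.
Thus $t'$ satisfies~(\ref{eq:weak}), and it satisfies~(\ref{eq:strict}) with $u=w$.
This contradicts the rationality of $p$.
\qed
\end{proof}

The countable case of the next lemma uses no determinacy assumption.
Its proof combines identification by enumeration~\cite{Go67} with an argument in the style of Wolfe~\cite{Wo55}.

\begin{lemma}\label{lem:punish}
Let $B\subseteq\Hist$ and $g\in\Hist$.
Let $Y$ be a non-empty set of profiles in which $p$ has the same strategy $s_p$.
Assume that
\begin{enumerate}
\item[(i)] $\out_h(\by)$ is $B$-consistent from $h$ for all $\by\in Y$ and $h\in\Reach_p(\by,g)$,
\item[(ii)] no strategy of $p$ beats $Y$ from $g$, and
\item[(iii)] all objectives are Borel, or $Y$ is countable.
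\end{enumerate}
Then there is a $B$-punishment of $p$ from $g$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of plays $\rho$ extending $g$ with the following two properties.
First, $\rho\notin O_p$.
Second, $\rho$ is $B$-consistent from every $h$ such that $g\sqsubseteq h\sqsubseteq\rho$ and $p$ follows $s_p$ in $\rho$ from $h$ on.
If $\rho\in\Dev_p(\by,g)$ with $\by\in Y$, then $\rho=\out_h(\by)$ for every such $h$.
So (i) gives
\begin{equation}\label{eq:Z}
\Dev_p(\by,g)\setminus O_p\subseteq Z\qquad\text{for all }\by\in Y.
\end{equation}

Call a history $h$ extending $g$ \emph{safe} if $\Dev_p(\btau,h)\subseteq Z$ for some profile $\btau$.
Suppose that $g$ is safe, with witness $\btau$.
We may take $\tau_p=s_p$, since $\Dev_p(\btau,g)$ does not depend on $\tau_p$.
By the two properties defining $Z$, this $\btau$ is a $B$-punishment of $p$ from $g$.
We therefore assume that $g$ is unsafe and derive a contradiction to (ii).

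\emph{Borel objectives.}
There are countably many histories, so $Z$ is Borel.
By Borel determinacy, $p$ has a strategy that avoids $Z$ from $g$ against every profile.
By~(\ref{eq:Z}), this strategy beats $Y$.

\emph{Countable $Y$.}
Write $Y=\{\by^1,\by^2,\dots\}$.
Every unsafe history $h$ has two properties.
\begin{enumerate}
\item[(a)] If $h\notin\Hist_p$, then every history $hv$ is unsafe.
\item[(b)] If $h\in\Reach_p(\by^i,g)$, then some play in $\Dev_p(\by^i,h)\cap O_p$ has no safe prefix extending $h$.
\end{enumerate}
Property (a) holds because the other players could otherwise move to a safe history.
Suppose that (b) fails.
Let the other players follow $\by^i$ from $h$ until a safe history occurs, and its witness from then on.
A resulting play that meets a safe history is in $Z$.
A resulting play that meets none lies in $\Dev_p(\by^i,h)\subseteq\Dev_p(\by^i,g)$ and outside $O_p$, so it is in $Z$ by~(\ref{eq:Z}).
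Then $h$ would be safe.

Now let $p$ play as follows, starting with $h=g$.
She takes the least $i$ with $h\in\Reach_p(\by^i,g)$ and follows a play given by (b).
If another player leaves this play, then the new history is unsafe by (a), and $p$ restarts from it.
If no index $i$ is available, she plays arbitrarily.

Suppose that the others follow $\by^j$.
Then the chosen index always exists and is at most $j$.
It increases at each restart, because a player who leaves the chosen play departs from $\by^i$.
So there are finitely many restarts, and the last chosen play is completed.
It belongs to $O_p$.
Hence this strategy beats $Y$ from $g$.
\qed
\end{proof}

We build equilibria by switching between punishments, as in~\cite{Ab88}.
Each history $h$ receives a profile $\btau^h$, its \emph{plan}, and possibly a player, its \emph{target}.
The history $v_0$ has a given initial plan and no target.
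Let $gv$ be a history with $g\in\Hist_q$.
If $v=\btau^g(g)$ or $q$ is the target of $g$, then $gv$ inherits the plan and the target of $g$.
Otherwise $q$ \emph{causes a switch} at $g$, and a rule gives $gv$ one of the following:
\begin{itemize}
\item a punishment of $q$ from $g$ as its plan, and $q$ as its target, or
\item some plan and no target.
\end{itemize}
The \emph{resulting profile} $\bs$ is defined by $\bs(h)=\btau^h(h)$.

\begin{lemma}\label{lem:switch}
The resulting profile satisfies the following for every history $h$.
\begin{enumerate}
\item[(a)] $\out_h(\bs)=\out_h(\btau^h)$.
\item[(b)] If $h$ has target $q$ and the last switch in $h$ was at $g$, then $h\in\Reach_q(\btau^h,g)$.
\item[(c)] Suppose that whenever a loser $q$ of $\out_h(\bs)$ causes a switch at some $g$ with $h\sqsubseteq g\sqsubseteq\out_h(\bs)$, the rule makes $q$ the target.
Then $\bs$ is an NE from $h$.
\end{enumerate}
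\end{lemma}
\begin{proof}
A plan is inherited exactly along its own moves and the moves of the target.
This gives (a) and (b).
For (c), let $q$ lose $\out_h(\bs)$ and let $\rho\in\Dev_q(\bs,h)$ be another play.
Let $gv$ be the first deviation in $\rho$ with $h\sqsubseteq g$.
Then $q$ is the target of $gv$, by inheritance or by hypothesis.
The plan $\btau$ of $gv$ is thus a punishment of $q$ from the history $g_0$ of the last switch.
Only $q$ deviates afterwards, so all longer prefixes of $\rho$ inherit $\btau$.
By (b), $\rho\in\Dev_q(\btau,g_0)$, and hence $q$ loses $\rho$.
\qed
\end{proof}

The next lemma is a version of the sufficiency part of the characterizations in~\cite{FP17,BRB21}.

\begin{lemma}\label{lem:spe}
Let $\nego(B)\subseteq B$, and let $\be$ be a profile such that $\out_h(\be)$ is $B$-consistent from $h$ for all $h$.
Then every play $\rho$ that is $B$-consistent from $v_0$ is an SPE outcome.
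\end{lemma}
\begin{proof}
Take an initial plan with outcome $\rho$.
When $q$ causes a switch at $g$, choose a $B$-punishment of $q$ from $g$ with target $q$ if there is one.
Otherwise choose $\be$ with no target.
Let $\bs$ be the resulting profile.
A history without a switch is a prefix of $\rho$.
So Lemma~\ref{lem:switch}(a) and (b) show that $\out_h(\bs)$ is $B$-consistent from $h$ for every $h$.

Let $q$ lose $\out_h(\bs)$, and let $g\in\Hist_q$ satisfy $h\sqsubseteq g\sqsubseteq\out_h(\bs)$.
Then $g\notin B$, so $g\notin\nego(B)$, and a switch at $g$ makes $q$ the target.
By Lemma~\ref{lem:switch}(c), $\bs$ is an SPE.
\qed
\end{proof}

\begin{theorem}\label{th:ck}
Let $M$ be an epistemic model, and assume that $M$ is countable or that all objectives are Borel.
If $w\in\CK(\SRAT)$, then $\out(\bsigma(w))$ is an SPE outcome.
Conversely, every SPE outcome is compatible with $\CK(\SRAT)$ in a model with one world.
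\end{theorem}
\begin{proof}
Put $C=\CK(\SRAT)$ and
\[
B=\bigcup_{p\in P}\{g\in\Hist_p\mid\out_g(\bsigma(u))\in O_p\text{ for all }u\in C\}.
\]
For $u\in C$ and any $h$, the play $\out_h(\bsigma(u))$ is $B$-consistent from $h$, because it equals $\out_g(\bsigma(u))$ for each of its prefixes $g$ extending $h$.

Let $g\in\Hist_p\setminus B$, and choose $u\in C$ such that $p$ loses $\out_g(\bsigma(u))$.
By Lemma~\ref{lem:nobeat} with $h=g$, no strategy of $p$ beats $Y=\{\bsigma(u')\mid u'\in R_p(u)\}$ from $g$.
Since $R_p(u)\subseteq C$, Lemma~\ref{lem:punish} applies and gives $g\notin\nego(B)$.
Hence $\nego(B)\subseteq B$.
Lemma~\ref{lem:spe} with $\be=\bsigma(w)$ proves the first claim.

For the converse, let the single world carry the SPE.
\qed
\end{proof}

The proof uses the rationality of $p$ only at the histories in $\Hist_p$.
So the theorem also holds if, as in~\cite{Au95}, rationality is required only of the player to move.

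The hypothesis of Theorem~\ref{th:ck} cannot be removed.

\begin{proposition}
There is a two-player game without an NE in which every play is compatible with $\CK(\SRAT)$.
\end{proposition}
\begin{proof}
Give each player two vertices, with edges to both vertices of her opponent.
Then $\Play$ is a Cantor space.
By the axiom of choice it has a Bernstein subset $O_0$: both $O_0$ and $O_1=\Play\setminus O_0$ meet every non-empty perfect set.
The plays that extend a given history and follow a given strategy of $p$ from there form a perfect set.
Hence, against any strategy and from any history, the opponent can make $p$ win and can make her lose.
In particular, the loser of any profile has a winning deviation, so there is no NE.

Let $W$ be the set of all profiles and $\bsigma$ the identity.
Let $R_p$ relate the profiles with the same strategy of $p$.
Suppose that $t$ satisfies~(\ref{eq:strict}) at $h$ with witness $u$, and put $s_p=\sigma_p(u)$.
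The two plays in~(\ref{eq:strict}) separate at some $g\in\Hist_p$ with $t(g)\neq s_p(g)$.
Let the opponent play as in $u$ up to $g$, make $s_p$ win after $g\,s_p(g)$, and make $t$ lose after $g\,t(g)$.
This world violates~(\ref{eq:weak}).
Thus $\SRAT=W$, and so $\CK(\SRAT)=W$.
\qed
\end{proof}

\begin{remark}
The other features of the setting are needed as well.
Examples~\ref{ex:game} and~\ref{ex:model} show that the theorem fails if both the model and the equilibrium must be positional.
Next, let a player choose between a safe move and a gamble that an indifferent player decides.
She gambles, and considers both success and failure possible.
If the safe move gives a third payoff, strictly between losing and winning, then her strategy is undominated.
If the safe move wins, then she is still rational in Aumann's weaker sense, since she does not know that it is strictly better.
In both cases the failed gamble is not even an NE outcome.
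\end{remark}

\section{Finite Orders of Knowledge}\label{sec:order}
In this section all objectives are Borel, and models may have any size.
We show that one order of forward knowledge corresponds to one round of negotiation.

\begin{lemma}\label{lem:sound}
If $w\in\FK^k(h)$, then $\out_h(\bsigma(w))$ is $B_{k+1}$-consistent from $h$.
\end{lemma}
\begin{proof}
We use induction on $k$.
Let $p$ lose $\out_h(\bsigma(w))$, and let $g\in\Hist_p$ satisfy $h\sqsubseteq g\sqsubseteq\out_h(\bsigma(w))$.
We must find a $B_k$-punishment of $p$ from $g$.
By~(\ref{eq:chain}), $p$ is rational at $h$ in $w$, so no strategy beats the set $Y$ of Lemma~\ref{lem:nobeat} from $g$.
It remains to check condition (i) of Lemma~\ref{lem:punish} for $B_k$.

For $k=0$ this condition is empty.
Let $k\ge1$, and let $u\in R_p(w)$ satisfy $g\sqsubseteq\out_h(\bsigma(u))$.
Then $\Reach_p(\bsigma(u),g)\subseteq\Reach_p(\bsigma(u),h)$.
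Since $w\in\FK^k(h)$, we have $u\in\FK^{k-1}(h')$ for every $h'\in\Reach_p(\bsigma(u),g)$.
By induction, $\out_{h'}(\bsigma(u))$ is $B_k$-consistent from $h'$.
\qed
\end{proof}

Fix an SPE $\be$.
Applying~(\ref{eq:chain}) and Lemma~\ref{lem:sound} to its one-world model, we obtain that
\begin{equation}\label{eq:e}
\out_h(\be)\text{ is $B_j$-consistent from $h$, for all $h$ and $j$.}
\end{equation}

\begin{lemma}\label{lem:complete}
Every play $\rho$ that is $B_{k+1}$-consistent from $v_0$ is the outcome of a $k$-perfect profile.
\end{lemma}
\begin{proof}
We define a profile $\bs$ by switching, from an initial plan with outcome $\rho$.
Write $d$ for $d_{\bs}$.
The value $d(gv)$ depends only on the plans of $g$ and its prefixes, so the rule may use it.
Suppose that $q$ causes a switch by moving from $g$ to $gv$.
If $d(gv)\le k+1$ and there is a $B_{k+1-d(gv)}$-punishment of $q$ from $g$, choose it with target $q$.
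Otherwise choose $\be$ with no target.

Let $d(h)\le k$.
We claim that $\out_h(\bs)$ is $B_{k+1-d(h)}$-consistent from $h$.
If $h$ contains no switch, then $d(h)=0$ and this play is $\rho$.
If the last switch gave $\be$ and no target, use~(\ref{eq:e}).
Otherwise the last switch, from $g$ to $gv$, set a target.
Only the target has deviated since, so $d(h)=d(gv)$.
The claim then follows from Lemma~\ref{lem:switch}(a) and (b).

We check the hypothesis of Lemma~\ref{lem:switch}(c).
Let a loser $q$ of $\out_h(\bs)$ cause a switch from $g$ to $gv$, where $h\sqsubseteq g\sqsubseteq\out_h(\bs)$.
Then $d(g)=d(h)$, and there are two cases.
\begin{itemize}
\item $d(gv)=d(h)+1$.
By the claim, $g\notin B_{k+1-d(h)}=\nego(B_{k+1-d(gv)})$.
\item $d(gv)=d(h)$.
Then $q$ made the last deviation in $g$ but is not the target of $g$.
So the plan of $g$ is $\be$, and $q$ loses $\out_g(\be)$.
By~(\ref{eq:e}), $g$ lies in no $B_j$.
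In particular, $g\notin\nego(B_{k+1-d(gv)})$.
\end{itemize}
In both cases the required punishment exists, and $q$ becomes the target.
Hence $\bs$ is an NE from $h$.
\qed
\end{proof}

\begin{theorem}\label{th:order}
Let all objectives be Borel, and let $k\ge0$.
The following are equivalent for a play $\rho$.
\begin{enumerate}
\item[(a)] $\rho$ is compatible with $\FK^k(v_0)$.
\item[(b)] $\rho$ is $B_{k+1}$-consistent from $v_0$.
\item[(c)] $\rho$ is the outcome of a $k$-perfect profile.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sound} and~\ref{lem:complete} give (a)$\Rightarrow$(b)$\Rightarrow$(c).
For (c)$\Rightarrow$(a), take the one-world model of a $k$-perfect profile $\bs$ with outcome $\rho$.
Every $g\in\Reach_p(\bs,h)$ satisfies $d_{\bs}(g)\le d_{\bs}(h)+1$.
By induction on $i$, the event $\FK^i(h)$ therefore holds whenever $d_{\bs}(h)+i\le k$.
Take $i=k$ and $h=v_0$.
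\qed
\end{proof}

The case $k=0$ identifies the plays allowed by the condition of~\cite{NTS24}.

\begin{corollary}\label{cor:nash}
For Borel objectives, the plays compatible with $\CK(\RAT(v_0))$ are exactly the NE outcomes.
\end{corollary}
\begin{proof}
We have $\CK(\RAT(v_0))\subseteq\FK^0(v_0)$, and the one-world model of an NE satisfies $\CK(\RAT(v_0))$.
\qed
\end{proof}

The players may take turns in deviating without any bound.
For Muller objectives, a linear order of knowledge nevertheless has the full effect of common knowledge.

\begin{theorem}\label{th:depth}
\begin{enumerate}
\item Let all objectives be Muller objectives, and let $k\ge|V|-1$.
The plays compatible with $\FK^k(v_0)$, and those compatible with $\MK^k(\SRAT)$, are exactly the SPE outcomes.
\item For every $n\ge4$, there is a three-player game with $n$ vertices and B\"uchi objectives in which some play is compatible with $\MK^{n-4}(\SRAT)$ in a finite model, and hence with $\FK^{n-4}(v_0)$, but is not an SPE outcome.
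\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $n=|V|$.
Suppose that membership in $B$ depends only on the last vertex of a history.
Muller objectives ignore finite prefixes, so a $B$-punishment from $g$ can be copied to any history with the same last vertex.
Thus membership in $\nego(B)$ also depends only on the last vertex.
It follows that $B_j$ is the set of histories ending in some $A_j\subseteq V$, with $A_0\subseteq A_1\subseteq\cdots$.
The sequence is constant once two consecutive terms agree.
Hence $B_{k+1}=B_n=\nego(B_n)$.

By Lemma~\ref{lem:sound}, a play compatible with $\FK^k(v_0)$ is $B_n$-consistent from $v_0$.
By Lemma~\ref{lem:spe} and~(\ref{eq:e}), it is an SPE outcome.
The remaining inclusions follow from~(\ref{eq:chain}) and the converse in Theorem~\ref{th:ck}.

(2) Put $m=n-2$.
The vertices are $c_0,c_1,\dots,c_m$ and $x$, and the initial vertex is $c_m$.
For $i\ge1$, the vertex $c_i$ belongs to player $i\bmod2$ and has edges to $c_{i-1}$ and $x$.
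Player $2$ owns $x$ and $c_0$.
Both have a self-loop, and $x$ also has an edge to $c_0$.
Players $0$ and $1$ want to visit $c_0$ infinitely often, and player $2$ wins every play.
By induction on $i$, every SPE reaches $c_0$ from the history $c_m\cdots c_i$.
So $c_mx^\omega$ is not an SPE outcome.

Let $W=\{1,\dots,m\}$.
In every world, players $0$ and $1$ always move to $x$.
In world $j$, player $2$ stays at $x$ forever if $x$ was entered from $c_j$, and moves to $c_0$ otherwise.
For $2\le j\le m$, the set $\{j-1,j\}$ is a class of player $j\bmod 2$.
All other classes are singletons.

Player $2$ is always rational.
The strategy of a player $p\in\{0,1\}$ affects the play from $h$ only if $h$ ends in one of her own vertices $c_i$.
From there she loses only in world $i$.
So she is rational at $h$ in every class that does not contain $i$.
If $i\ge2$, then her class containing $i$ is $\{i-1,i\}$.
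Her only alternative is to move to $c_{i-1}$, from where the other player moves to $x$.
This turns her win in world $i-1$ into a loss, so she is rational in this class too.
If $i=1$, then her class containing $i$ is $\{1\}$.

Therefore $\SRAT\supseteq\{2,\dots,m\}$.
Each $R_p$ relates only worlds that differ by at most one, so $m\in\MK^{m-2}(\SRAT)$.
The outcome in world $m$ is $c_mx^\omega$.
\qed
\end{proof}

\section{Verification Problems}\label{sec:vp}
We now apply the characterizations to rational verification.

\begin{problem}
Let $\bm{\alpha}$ and the specification $O$ be Muller objectives given by Boolean formulas, and let $k$ be written in binary.
We define
\begin{align*}
\VPFK&=\{\langle G,\bm{\alpha},O,k\rangle\mid\text{all plays compatible with }\FK^k(v_0)\text{ are in }O\},\\
\VPCKSR&=\{\langle G,\bm{\alpha},O\rangle\mid\text{all plays compatible with }\CK(\SRAT)\text{ are in }O\}.
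\end{align*}
\end{problem}

Let $n=|V|$, and let $\varphi_p$ be the formula for $O_p$.
We have to compute the sets $A_j$ from the proof of Theorem~\ref{th:depth}.
The tools are known ones.
We use the negotiation game of~\cite{FP17,BRB21} with short proposals as in~\cite{BRB22}.
We solve it by the recursion of McNaughton and Zielonka~\cite{Mc93,Zi98}, written with fixed points as in~\cite{HLP24}.

Fix $j$ and $p$.
An infinite path $\pi$ is \emph{$A_j$-consistent} if $\Inf(\pi)$ satisfies $\varphi_q$ whenever $\pi$ visits $A_j\cap V_q$.
The game $\Gamma$ is played by Prover and Challenger.
At a position $v\in V$, Prover proposes an $A_j$-consistent path $\pi=\pi_0\pi_1\cdots$ from $v$ such that $\Inf(\pi)$ falsifies $\varphi_p$.
Challenger chooses a \emph{reply} $(C,v')$, where
\[
C=\{\pi_0,\dots,\pi_i\},\quad\pi_i\in V_p\quad\text{and}\quad(\pi_i,v')\in\Delta\quad\text{for some }i.
\]
The next position is $v'$.
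Whoever cannot move loses.
Prover wins an infinite run if the set of vertices that lie in infinitely many of the sets $C$ falsifies $\varphi_p$.
A path is \emph{short} if it has the form $xy^\omega$ with $|xy|\le2n^2$.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item A vertex $v\in V_p$ lies outside $A_{j+1}$ if and only if Prover wins $\Gamma$ from $v$.
\item For every infinite path $\pi$ there is a short path with the same first vertex, the same visited vertices and the same $\Inf$, all of whose replies are replies to $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $g$ be a history ending in $v$.
Given a $B_j$-punishment $\btau$ of $p$ from $g$, Prover keeps a history $h\in\Reach_p(\btau,g)$, initially $g$.
She proposes the part $\pi$ of $\out_h(\btau)$ that starts at the end of $h$.
After a reply, she extends $h$ by the corresponding $\pi_1\cdots\pi_iv'$.
Her proposals are legal, and an infinite run builds a play in $\Dev_p(\btau,g)$, which $p$ loses.

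Conversely, given a winning strategy of Prover, let $\btau$ follow her current proposal from $g$ on.
When $p$ leaves the proposal, treat this move as a reply and take her next proposal.
Then $p$ loses, whether she deviates finitely or infinitely often.
From each history in $\Reach_p(\btau,g)$, the profile $\btau$ produces a suffix of a proposal.
So $\btau$ is a $B_j$-punishment.

(2) Cut $\pi$ before the first occurrence of each vertex.
This gives at most $n$ blocks, of which the last is infinite.
Replace each finite block by a simple path with the same ends that uses only vertices of that block.
Replace the last block by such a path from its first vertex to $\Inf(\pi)$, followed by repetitions of a closed walk of length at most $n^2$ through exactly $\Inf(\pi)$.
In both paths, the vertices seen up to a position of the $i$-th block are the first vertices of blocks $1,\dots,i$.
So no new reply arises.
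\qed
\end{proof}

\begin{lemma}\label{lem:space}
The positions from which Prover wins $\Gamma$ can be computed in polynomial space from $G$, $\bm{\alpha}$, $p$ and $A_j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gamma}(2), we may restrict Prover to short proposals.
For $D\subseteq V$ and $F\subseteq2^V\times V$, let $\Gamma(D,F)$ be the game $\Gamma$ stopped at the first reply $(C,v')$ with $C\not\subseteq D$.
Prover wins a stopped run if and only if $(C,v')\in F$.
This is a Muller game on a finite graph, so it is determined.
Let $U(D,F)\subseteq V$ be Prover's winning region.
We need $U(V,\emptyset)$.

If $D=\emptyset$, then every reply stops the game.
We compute $U(\emptyset,F)$ by trying all short proposals and their replies.
For $D\ne\emptyset$ and $X\subseteq V$, put
\[
F_X=\{(C,v')\in F\mid C\not\subseteq D\}\cup\{(C,v')\mid C\subseteq D,\ v'\in X\}.
\]
With $\nu$ and $\mu$ denoting greatest and least fixed points, we claim that
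\[
U(D,F)=
\begin{cases}
\nu X.\ \bigcap_{c\in D}U(D\setminus\{c\},F_X)&\text{if $D$ falsifies $\varphi_p$,}\\[2pt]
\mu X.\ \bigcup_{c\in D}U(D\setminus\{c\},F_X)&\text{otherwise.}
\end{cases}
\]
Both expressions are monotone in $X$.

Consider the first case, and put $U=U(D,F)$.
A winning strategy in $\Gamma(D,F)$ keeps the position in $U$ until the game stops.
So it also wins each $\Gamma(D\setminus\{c\},F_U)$, and $U$ is contained in the greatest fixed point.

Conversely, let $X$ be a fixed point.
From $X$, Prover goes through the vertices $c\in D$ cyclically.
For the current $c$, she uses a winning strategy in $\Gamma(D\setminus\{c\},F_X)$ until that game stops at a reply $(C,v')$.
If $C\not\subseteq D$, she has won.
Otherwise $c\in C\subseteq D$ and $v'\in X$, and she proceeds to the next $c$.
If she proceeds infinitely often, then exactly the vertices of $D$ recur, and she wins.
If not, she wins by her last strategy.
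Thus $X\subseteq U$.

In the second case, the same argument describes Challenger's winning region, and we take complements.

The recursion has depth at most $n$.
Each level computes its fixed point by iteration and stores a vertex and a constant number of subsets of $V$.
The sets $F_X$ are not stored, since membership in them is decided from the sets $D$ and $X$ on the stack.
\qed
\end{proof}

\begin{theorem}\label{th:pspace}
$\VPFK$ and $\VPCKSR$ are PSPACE-complete.
$\VPFK$ is PSPACE-hard for every fixed $k$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:gamma} and~\ref{lem:space}, we can compute $A=A_{\min(k+1,n)}$ in polynomial space.
By Theorem~\ref{th:order}, an instance of $\VPFK$ is negative if and only if some $A$-consistent play lies outside $O$.
By Lemma~\ref{lem:gamma}(2), it suffices to try the short plays.
By Theorems~\ref{th:ck} and~\ref{th:depth}, $\VPCKSR$ is the case $k=n-1$.

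It is PSPACE-hard to decide whether player $0$ has a winning strategy in a two-player zero-sum game whose Muller objective $O$ is given by a Boolean formula~\cite{HD05}.
Take $O_0=O$ and $O_1=\Play\setminus O$.
In an NE of this game, the strategy of the winner is a winning strategy.
So an NE outcome is in $O$ if and only if player $0$ has a winning strategy.
Under each of our conditions, all compatible plays are NE outcomes, and there is at least one because an SPE exists.
Hence the instance is positive if and only if player $0$ has a winning strategy.
\qed
\end{proof}

By Corollary~\ref{cor:nash}, whose converse direction needs only one world, the problems $\mathit{VPCKR}_{\Str}$, $\mathit{VPCKR}_{\mathsf{P},\Str}$ and $\mathit{VPNash}_{\Str}$ of~\cite{NTS24} all coincide with the case $k=0$.

\section{Conclusion}\label{sec:conclusion}
We studied epistemic models of win/lose graph games in which rationality is known to persist after deviations.
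For Borel objectives and unrestricted strategies, the orders of forward knowledge match the rounds of the negotiation function, and common knowledge of substantive rationality yields exactly the SPE outcomes.
A specification that holds on all SPE outcomes is therefore guaranteed under this common knowledge, even if no player knows the strategy of any other.

Two questions remain open.
First, for Muller objectives and $k<|V|-1$, we have only placed the plays compatible with $\MK^k(\SRAT)$ between the SPE outcomes and the outcomes of $k$-perfect profiles.
We do not have an exact description of them.
Second, Examples~\ref{ex:game} and~\ref{ex:model} show that positional strategies lead to plays that no positional equilibrium produces.
Characterizing those plays, and the games that have a positional model of $\CK(\SRAT)$ at all, is future work.

\end{document}
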